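# Importance and Bridge Sampling with One Flow Layer: Matching Variance Bounds for Regular Gaussian Rare Events in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural bridge sampling estimates a failure probability $p$ with a ladder of distributions warped by normalizing flows. Its guarantee for sample count times relative variance is of order $\log^2(1/p)$. We determine how far this quantity can be reduced when a flow is a rotation followed by one affine autoregressive layer. We assume standard Gaussian inputs in $\mathbb R^d$, a 1-Lipschitz safety score, and a failure probability that grows by at most a factor $e^{\lambda t}$ when the threshold is relaxed by $t$. If $\lambda\le c\sqrt d$ for a small universal constant $c$, then plain importance sampling from some such flow has relative variance $O(\lambda/\sqrt d)$. This needs no convexity and no bound on the number of failure modes. For $\lambda\ge4$ we give a matching example, with $\lambda^2\asymp\log(1/p)$, on which no ladder ending in a one-layer warp does better. At $\lambda=3\sqrt d$ the two estimators separate: every one-layer importance sampler can have relative variance exponential in $d$, while a single warped bridge keeps it bounded. The results concern the best flow in the class and do not count the cost of learning it.

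## 1 Introduction

Simulation-based safety evaluation asks for the probability

$$p_\gamma:=\mathbb P_0(f(X)\le\gamma),\tag{1}$$

where $X\sim P_0$ is a random environment and $f$ scores the safety of the system in it. We take $P_0=\mathcal N(0,I_d)$ with $d\ge2$, and we assume $p_\gamma>0$.

Sinha, O'Kelly, Tedrake and Duchi [1] approach problem (1) through a ladder of $K\asymp\log(1/p_\gamma)$ exponentially tilted distributions. They map each rung towards a Gaussian with a masked autoregressive flow [2], and compare neighboring rungs by bridge sampling [3]. With $N$ samples per rung, their bound on the asymptotic relative mean-square error is $2KD/N$, where $D\ge1$ measures the lack of overlap between rungs. Cost times error is therefore of order $\log^2(1/p_\gamma)$ for bounded $D$. The bound has the same form with or without warping. It leaves open how much a flow can gain, and whether a good flow makes the ladder unnecessary.

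We answer both questions for flows with a single affine layer, on the following class. Call $(f,\gamma)$ **$\lambda$-regular** if $f$ is 1-Lipschitz and

$$p_{\gamma+t}\le e^{\lambda t}p_\gamma\qquad\text{for all }t\ge0.\tag{2}$$

Gaussian isoperimetry forces $p_\gamma\ge\Phi(-\lambda)$, so for rare events $\lambda$ is at least of order $\sqrt{\log(1/p_\gamma)}$. Half-spaces and the synthetic problem of [1] attain this order. The minimum of any finite number of $\lambda$-regular scores with disjoint failure sets is again $\lambda$-regular. Our results depend on the ratio

$$\kappa:=\lambda/\sqrt d.$$

**Contributions and outline.** Section 2 constructs a one-layer flow in a random orthonormal basis. Section 3 shows that importance sampling from it has relative variance $O(\kappa)$ when $\kappa$ is below a universal constant. The main ingredient is a second-moment inequality for Lipschitz tilts of a Gaussian (Proposition 2). Section 4 gives two examples. The first shows that, for $4\le\lambda\le\sqrt d$, the order $\kappa$ cannot be improved by any one-layer importance sampler or by any ladder ending in a one-layer warp. The second shows that the restriction on $\kappa$ is necessary for importance sampling, although bridge sampling does not need it. The longer proofs are in the appendices.

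### 1.1 Related Work

**Importance sampling for rare events.** A fixed exponential tilt can fail when there are several failure modes [4], and high dimension creates further difficulties [5]. State-dependent proposals remedy the first problem for random walks and other models with a large-deviations structure [6, 7]. For Gaussian inputs, Wang, Katsevich and Tong [8] and Li, Reimann, Schorlepp and Stadler [9] recently analyzed proposals built from the local geometry of the failure boundary. Those methods are constructive. Ours is an existence result, but it assumes only (2) and the Lipschitz bound, and it comes with a matching lower bound.

**Expressivity of flows.** Affine flows with several layers are universal in Wasserstein distance [10], and well-conditioned ones suffice for padded log-concave targets [11]. Draxler et al. [12] study how many randomly rotated layers are needed to fit a Gaussian. These results do not control the second moment of importance weights. In continuous time, Föllmer's adapted drift produces a tilted Gaussian exactly (see [13]). Our construction borrows this idea, with the vectors of a random basis in the role of time, and uses no additional noise variables.

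**Random projections.** Typical projections of high-dimensional data are nearly Gaussian under mild conditions [14]. Closest to our argument is the work of Reeves and Pfister [15]. For an i.i.d. signal observed through noisy Gaussian measurements, they show that each new measurement is, on average, nearly Gaussian given the earlier ones. We share their idea of charging non-Gaussianity to a telescoping quantity. We need a stronger conclusion, namely a bound on the expected product of all $d$ likelihood ratios. To get it we combine infinitesimal rotations, as used in Stein's method [16], with dimension-free Riesz transforms [17, 18].

## 2 Proposed approach

Write $\varphi$ for the standard normal density in any dimension. The letters $c$ and $C$ denote positive universal constants that may change from line to line. The normalized rungs of [1], and the density conditioned on failure, are

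$$\mu_\beta=\frac{\varphi\,e^{-\beta(f-\gamma)_+}}{Z_\beta},\qquad \mu_\infty=\frac{\varphi\,\mathbf 1\{f\le\gamma\}}{p_\gamma}.$$

**One-layer flows.** A one-layer flow is a map

$$W(x)_j=\frac{y_j-a_j(y_{<j})}{\sigma_j(y_{<j})},\qquad y=Ux,$$

where $U$ is orthogonal and the conditioners $a_j$ and $\sigma_j>0$ are measurable. Let $q_W$ be the density of $W^{-1}(Z)$ for $Z\sim P_0$. Under $q_W$, the coordinate $y_j$ given $y_{<j}$ is $\mathcal N(a_j,\sigma_j^2)$.

**Importance sampling.** The average of $\mathbf 1\{f\le\gamma\}\varphi/q_W$ over $N$ independent draws from $q_W$ is unbiased for $p_\gamma$. Its relative mean-square error is exactly $\mathcal V_{\rm IS}/N$, where

$$\mathcal V_{\rm IS}:=\int\frac{\mu_\infty^2}{q_W}-1.$$

**Warped bridge sampling.** Fix $0=\beta_0<\dots<\beta_K<\infty$ and invertible warps $W_k$ that preserve null sets, with $W_0$ the identity. As in the well-mixed limit of [1], draw $N$ independent exact samples from each rung. Let $\phi_k$ be the unnormalized density of rung $k$ after warping, and let $\langle\cdot\rangle_k$ denote the average over batch $k$. The estimator is

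$$\hat p_\gamma=\big\langle \mathbf 1\{f\le\gamma\}\big\rangle_K\prod_{k=1}^K\frac{\big\langle\sqrt{\phi_k/\phi_{k-1}}\big\rangle_{k-1}}{\big\langle\sqrt{\phi_{k-1}/\phi_k}\big\rangle_k},$$

with the ratios evaluated at the warped samples.

Put $e_k=\sqrt{\phi_k/Z_{\beta_k}}$ and $e_{-1}=e_0$. Let $e_{K+1}$ be the square root of the density of $W_K(X)$ for $X\sim\mu_\infty$. These are unit vectors in $L^2$, with Bhattacharyya coefficients $G_k=\int e_{k-1}e_k\in(0,1]$. To first order, batch $k$ contributes the average of $(e_{k+1}/G_{k+1}-e_{k-1}/G_k)/e_k$ to $\log(\hat p_\gamma/p_\gamma)$. The delta method therefore gives $\sqrt N(\hat p_\gamma/p_\gamma-1)\Rightarrow\mathcal N(0,V)$ with

$$V=\sum_{k=0}^K\Big\|\frac{e_{k+1}}{G_{k+1}}-\frac{e_{k-1}}{G_k}\Big\|_{L^2}^2.\tag{3}$$

Expanding the squares gives the formula of [1, Proposition 1], plus one covariance term that arises because the last batch is used twice. We measure efficiency per sample by $\mathcal V_{\rm NB}:=(K+1)V$.

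**A flow in a random basis.** Let $\mu=w\varphi$ be a probability density with $\log w$ Lipschitz. Take $X\sim\mu$ and put $u=\nabla\log w(X)$. Let $U$ be an independent Haar orthogonal matrix with rows $\theta_1,\dots,\theta_d$, and put $Y_j=\langle\theta_j,X\rangle$. Let $\mathcal G_j$ be generated by $(\theta_i,Y_i)_{i\le j}$, and let $\Pi_j$ project onto $\{\theta_1,\dots,\theta_j\}^\perp$. For $0\le j\le d-1$ define

$$\bar x_j=\mathbb E[\Pi_jX\mid\mathcal G_j],\qquad \tau_j=\frac{\mathbb E[|\Pi_jX-\bar x_j|^2\mid\mathcal G_j]}{d-j},\qquad R_j=\mathbb E\big[e^{L|\Pi_ju|^2}\mid\mathcal G_j\big]-1.$$

Here $L$ is a universal constant fixed in Appendix B. For each $U$ these quantities are functions of $Y_1,\dots,Y_j$, so the following procedure samples from a one-layer flow. We call its density $q_U$.

> **Algorithm 1: Rotated Gaussian proposal with a fallback**
>
> **for** $j=0,\dots,d-1$:
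>
> - **if** $j=d-1$, or $R_i>e^{d-i}$ for some $i\le j$, draw $Y_{j+1}\sim\mathcal N(0,1)$;
> - **otherwise** draw $Y_{j+1}\sim\mathcal N(\langle\theta_{j+1},\bar x_j\rangle,\tau_j)$.
>
> **return** $\sum_jY_j\theta_j$.

The rotation spreads the gradient of the barrier over all coordinates. The quantity $R_j$ detects the unusual histories on which too much gradient lies in the remaining directions. On those histories the algorithm returns to the base distribution.

## 3 Performance analysis

**Proposition 1.** *There are universal constants $c,C>0$ such that the following hold for every $\lambda$-regular problem, with $\kappa=\lambda/\sqrt d$.*

*(a) If $\kappa\le c$, some one-layer flow has $\mathcal V_{\rm IS}\le C\kappa$.*

*(b) For every $\kappa$, some ladder with $K=1$ and a one-layer warp has $\mathcal V_{\rm NB}\le C(\kappa+\kappa^4)$.*

Part (b) needs only a relative-entropy estimate, which we prove in Appendix B.2. Part (a) rests on the following inequality, which we prove in Appendices A and B.1.

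**Proposition 2.** *There are universal constants $c_0,C>0$ with the following property. Let $\mu=w\varphi$ be a probability density on $\mathbb R^d$ such that $\log w$ is $c_0\sqrt d$-Lipschitz. Then the proposal of Algorithm 1 satisfies*

$$\mathbb E_U\int\frac{\mu^2}{q_U}\le1+C\iota,\qquad\text{where }\ \iota:=\frac1d\,\mathbb E_\mu|\nabla\log w|^2 .$$

For comparison, $\int\mu^2/\varphi$ can be as large as $e^{c_0^2d}$ under the same hypothesis.

*Proof of Proposition 1(a).* Take $\beta>\lambda$, and let $s=p_\gamma/Z_\beta$ be the failure probability under $\mu_\beta$. By (2),

$$Z_\beta=\int_0^\infty\beta e^{-\beta t}p_{\gamma+t}\,dt\le\frac{\beta\,p_\gamma}{\beta-\lambda}.$$

The gradient of $\log(\mu_\beta/\varphi)$ has norm at most $\beta$, and it vanishes almost everywhere on the failure set. Hence, for $\mu=\mu_\beta$,

$$1-s\le\lambda/\beta,\qquad\iota\le\beta^2(1-s)/d\le\beta\lambda/d.\tag{4}$$

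Choose $\beta=c_0\sqrt d$ and assume $\kappa\le c_0/2$. Since $\mu_\infty\le\mu_\beta/s$, Proposition 2 gives

$$\mathbb E_U\int\frac{\mu_\infty^2}{q_U}\le\frac{1+Cc_0\kappa}{(1-\kappa/c_0)^2}\le1+C\kappa .$$

Some $U$ does at least as well as the average. ∎

By Markov's inequality, nine rotations in ten work if we multiply $C$ by ten.

Neural conditioners also suffice. Those of Algorithm 1 satisfy $|a_j|\le\beta$ and $|\sigma_j^2-1|\le1/42$ (Appendix A), so they are almost-everywhere limits of networks whose outputs are clipped to these ranges. Because $\mu_\infty\le\varphi/p_\gamma$, dominated convergence carries $\mathcal V_{\rm IS}$ to the limit. This argument gives no bound on the size of the networks.

**Overall efficiency.** Table 1 combines Proposition 1 with the examples of Section 4. Consider regular problems with $\lambda^2\asymp\log(1/p_\gamma)$ and $\kappa\le c$. For these, the order $\log^2(1/p_\gamma)$ improves to $\sqrt{\log(1/p_\gamma)/d}$, and in the worst case one layer can do no better. This range includes probabilities exponentially small in $d$.

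| Regime | Importance sampling | Warped bridge sampling |
|---|---|---|
| $4\le\lambda\le c\sqrt d$ | $\Theta(\kappa)$ | $\Theta(\kappa)$ |
| $\lambda\ge3\sqrt d$ | at least $\frac14\big(\kappa^2/(2e)\big)^{d/2}-1$ | $O(\kappa^4)$ |

**Table 1.** The best $\mathcal V$ attainable with one-layer flows, in the worst case over $\lambda$-regular problems.

The unwarped guarantee of [1] requires neither regularity nor a learned flow, so our bounds do not replace it. They describe what is gained once a suitable flow is available. We have not optimized the constants, and the value of $c$ from our proof is very small.

## 4 Examples

Both examples are rotation invariant, so no choice of basis helps. Their proofs are in Appendix C.

**Missing a landing pad.** The first system fails when its disturbance is too large in norm.

**Proposition 3.** *Let $4\le\lambda\le\sqrt d$ and $f(x)=-|x|$. There is a threshold $\gamma$ for which $(f,\gamma)$ is $\lambda$-regular, $c\lambda^2\le\log(1/p_\gamma)\le C\lambda^2$, and the following hold.*

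*(a) Every one-layer flow has $\mathcal V_{\rm IS}\ge c\kappa$.*

*(b) Every ladder whose last warp $W_K$ is a one-layer flow has $\mathcal V_{\rm NB}\ge c\kappa$, whatever its length, schedule and intermediate warps.*

The obstruction lies in the last coordinate. Conditioned on failure, with probability at least $c\kappa$ that coordinate is a Gaussian with a hole of constant width in the middle.

**A two-sided tolerance.** The second system fails when the norm is either too large or too small.

**Proposition 4.** *Let $\kappa>1$, $\gamma=0$ and $f(x)=\min\{|x|-\sqrt d/\kappa,\ \kappa\sqrt d-|x|\}$. This problem is $\kappa\sqrt d$-regular, and every one-layer flow has*

$$\mathcal V_{\rm IS}\ge\frac14\Big(\frac{\kappa^2}{2e}\Big)^{d/2}-1.$$

At $\kappa=3$ this bound grows exponentially in $d$, whereas Proposition 1(b) gives $\mathcal V_{\rm NB}\le C$. The bridge is thus exponentially better in variance than importance sampling from the same class of flows.

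The example also shows that Proposition 2 fails if $c_0$ is replaced by 6, although the relative-entropy estimate of Appendix B.2 holds for every Lipschitz constant. The large variance comes from rare large weights. It does not by itself rule out accuracy in probability [19].

## 5 Conclusion

For regular Gaussian rare events with $4\le\lambda\le c\sqrt d$, the best worst-case variance attainable with one-layer flows is of order $\lambda/\sqrt d$, and importance sampling attains it. At $\lambda=3\sqrt d$, importance sampling from these flows can have exponentially large variance, while one bridge keeps it bounded. Our lower bounds do not cover deeper flows. The location of the transition and the cost of learning the conditioners remain open.

## Broader Impact

These results concern an architecture and do not certify any trained model. Proposition 4 is a reason for caution in safety studies: a flow that works well as a warp can have enormous variance when reused as an importance sampler.

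## A Revealing one coordinate

In this appendix $X$ has density $\nu=w\varphi$ on $\mathbb R^m$, with $\log w$ Lipschitz. Put

$$u=\nabla\log w(X),\qquad\bar x=\mathbb EX,\qquad\tau=\mathbb E|X-\bar x|^2/m,\qquad M=\mathbb E|u|^2/m.$$

Integration by parts gives $\bar x=\mathbb Eu$ and $m\tau=m+\mathbb E\langle X-\bar x,u\rangle$. Therefore

$$|\bar x|^2\le mM,\qquad|\tau-1|\le\sqrt{\tau M}\le\sqrt M+M.\tag{5}$$

The last step uses $\sqrt\tau\le1+\sqrt M$, which follows from the step before it. In particular, $|\log\tau|$ is bounded in terms of the Lipschitz constant.

Now let $m\ge2$, and let $\theta$ be an independent uniform unit vector. Write $\tilde X=(X-\bar x)/\sqrt\tau$ and $\tilde Y=\langle\theta,\tilde X\rangle$. A subscript $\perp$ denotes projection onto $\theta^\perp$, and $\mathbb E'$ denotes expectation given $(\theta,\tilde Y)$. Define

$$b=\mathbb E'\tilde X_\perp,\qquad\eta=\frac{|b|^2}{m-1},\qquad t=\frac{\mathbb E'|\tilde X_\perp-b|^2}{m-1},$$

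$$\zeta=\sqrt{4\eta+(t+\eta-1)^2},\qquad\Delta=-\mathbb E\log t.$$

Since $\mathbb E(t+\eta)=1$, we have $\Delta=\mathbb E[t-1-\log t]+\mathbb E\eta$. Also $t-1-\log t\ge c\min(|t-1|,1)^2$, and $\zeta^2\le6\eta+2(t-1)^2$ when $\eta\le1$. It follows that

$$0\le\mathbb E\min(\zeta,1)^2\le C\Delta.\tag{6}$$

Write the density of $\tilde Y$ given $\theta$ as $h(\theta,y)\varphi(y)$. Then $h$ is the likelihood ratio between the law of $\langle\theta,X\rangle$ and $\mathcal N(\langle\theta,\bar x\rangle,\tau)$. Let $\omega$ be the product of the uniform law on the sphere and $\mathcal N(0,1)$, and let $\|\cdot\|_r$ be the norm of $L^r(\omega)$. Inside $\mathbb E$, functions are evaluated at $(\theta,\tilde Y)$. Thus $\|hg\|_r^r=\mathbb E[h^{r-1}|g|^r]$.

We use the following theorem [17, 18]. Let $\mathcal A\ge0$ be the weighted Laplacian of a complete connected weighted Riemannian manifold whose Bakry–Émery Ricci curvature is at least $-a^2$. Then for $1<r<\infty$,

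$$\|\nabla(a^2+\mathcal A)^{-1/2}g\|_r\le C_r\|g\|_r,\tag{7}$$

where $C_r$ depends only on $r$. When $a=0$ and the measure is finite, $g$ must have mean zero.

**Lemma 5.** *There is a universal $C_0\ge1$ such that, for $r\in\{2,5\}$, if $\|h\|_r<\infty$ then $\|h-1\|_r\le C_0\|h\zeta\|_r$.*

*Proof.* Let $\nabla_\theta$ and $\Delta_\theta$ be the gradient and Laplacian of the unit sphere. Set

$$\mathcal A=-\frac{\Delta_\theta}{m-1}-\partial_y^2+y\partial_y,\qquad\nabla=\Big(\frac{\nabla_\theta}{\sqrt{m-1}},\ \partial_y\Big).$$

These are the weighted Laplacian and the gradient of the product of a sphere of radius $\sqrt{m-1}$ with the Gaussian line. That product has nonnegative curvature, so (7) holds with $a=0$ and with $a=1$.

Let $g(\theta,y)$ be a polynomial and fix $x$. The spherical Laplacian of $\theta\mapsto g(\theta,\langle\theta,x\rangle)$ is

$$\Delta_\theta g+2\langle\nabla_\theta\partial_yg,x_\perp\rangle+|x_\perp|^2\partial_y^2g-(m-1)\,y\,\partial_yg,\qquad y=\langle\theta,x\rangle.$$

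Its average over the sphere is zero. Put $x=\tilde X$, take expectations, and divide by $m-1$. This gives

$$\int h\,\mathcal Ag\,d\omega=\int h\,\langle\xi,\nabla\partial_yg\rangle\,d\omega,\qquad\xi=\Big(\frac{2b}{\sqrt{m-1}},\ t+\eta-1\Big).\tag{8}$$

Note that $|\xi|=\zeta$.

Polynomials are finite sums of eigenfunctions of $\mathcal A$. Given a polynomial $\psi$, put $\psi_0=\psi-\int\psi\,d\omega$ and $g=\mathcal A^{-1}\psi_0$. The relation $\partial_y\mathcal A=(1+\mathcal A)\partial_y$ yields

$$\nabla\partial_yg=\nabla(1+\mathcal A)^{-1/2}\,\partial_y\mathcal A^{-1/2}\psi_0 .$$

Let $r'$ be the exponent conjugate to $r$. Two applications of (7) give $\|\nabla\partial_yg\|_{r'}\le2C_{r'}^2\|\psi\|_{r'}$. The left side of (8) equals $\int(h-1)\psi\,d\omega$. Hölder's inequality and the density of polynomials in $L^{r'}(\omega)$ finish the proof. ∎

The next lemma is a variant of the exponential integrability argument in [20]. It holds for all $m\ge1$.

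**Lemma 6.** *For $n\ge1$, we have $\int w^n\varphi\le\big(\mathbb Ee^{n^3|u|^2}\big)^{1/2}$.*

*Proof.* Let $\nu_n$ be the probability density proportional to $w^n\varphi$. Put

$$\ell=\int\nu_n\log w,\qquad\delta=D_{\rm KL}(\nu_n\|\nu),\qquad\Lambda=\log\mathbb Ee^{n^2|u|^2}.$$

The Gaussian logarithmic Sobolev inequality and the variational formula for entropy give

$$\delta+\ell=D_{\rm KL}(\nu_n\|\varphi)\le\frac{n^2}2\int\nu_n|\nabla\log w|^2\le\frac{\delta+\Lambda}2 .$$

So $\ell\le\Lambda/2$, and $\log\int w^n\varphi=(n-1)\ell-\delta\le n\Lambda/2$. By Jensen's inequality, $n\Lambda\le\log\mathbb Ee^{n^3|u|^2}$. ∎

**Lemma 7.** *There are universal constants $C_1$ and $L_0$ with the following property. If $m\ge2$, $L\ge L_0$ and $R:=\mathbb Ee^{L|u|^2}-1\le e^m$, then $M\le2/L$, $|\tau-1|\le1/42$, and*

$$\mathbb Eh^4\le1+C_1\big(\Delta+e^{-2m}R\big).$$

*Proof.* Jensen's inequality gives $LmM\le\log(1+R)\le2m$. Together with (5), this proves the first two claims for large $L_0$. No constant below depends on $L$.

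*Step 1: a crude moment bound.* Let $p_\theta$ be the density of $\langle\theta,X\rangle$. Let $q$ be the density of $\mathcal N(a,\tau)$ with $a=\langle\theta,\bar x\rangle$. By Cauchy–Schwarz,

$$\int\frac{p_\theta^{11}}{q^{10}}\le\Big(\int(p_\theta/\varphi)^{22}\varphi\Big)^{1/2}\Big(\int\frac{\varphi^{21}}{q^{20}}\Big)^{1/2}.$$

The function $p_\theta/\varphi$ is a conditional expectation of $w$ under the Gaussian law. By Lemma 6, the first integral on the right is at most $1+R$ once $L\ge22^3$. The second equals

$$\frac{\tau^{21/2}}{\sqrt{21\tau-20}}\exp\Big(\frac{210\,a^2}{21\tau-20}\Big)\le e^{C(a^2+(\tau-1)^2)}\le e^{CmM}\le(1+R)^{C/L}.$$

Here we used (5) and the fact that the logarithm of the prefactor vanishes to second order at $\tau=1$. Hence $\int h^{11}d\omega\le1+R$ for large $L$.

The function $h^{11}-1-11(h-1)$ is nonnegative, and it is at least $h^{11}/2$ when $h>2$. Since $\int h\,d\omega=1$, we obtain

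$$\mathbb E\big[h^{10}\mathbf 1\{h>2\}\big]\le2R.\tag{9}$$

*Step 2: large values of $\zeta$.* Put $\zeta_0=1/(4C_0)$ and $B=(1+\zeta)^5\mathbf 1\{\zeta>\zeta_0\}$. Let $M'=\mathbb E'|u_\perp|^2/(m-1)$. Applying (5) to the conditional law of $X_\perp$ gives

$$\tau\eta\le2M'+4M,\qquad|\tau t-1|\le\sqrt{M'}+M'.$$

Thus $\zeta\le C(\sqrt{M+M'}+M+M')$. For large $L$, the event $\zeta>\zeta_0$ therefore forces $M'\ge c_1$ for a universal $c_1>0$, and on that event $B^2\le C(M')^{10}$. Increasing $L_0$ once more, we have for all $m\ge2$

$$B^2\le e^{-6m}\big(e^{LmM'/2}-1\big)\le e^{-6m}\,\mathbb E'\big[e^{L|u|^2}-1\big].$$

The second inequality is Jensen's, with $m/2\le m-1$. So $\mathbb EB^2\le e^{-6m}R$.

Split according to whether $h\le e^m$, and use $B\le B^2$. This gives

$$\max(1,h)^4B\le e^{4m}B+B^2+h^8\mathbf 1\{h>e^m\}\le2e^{4m}B^2+e^{-2m}h^{10}\mathbf 1\{h>2\}.$$

By (9), for $r\in\{2,5\}$,

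$$\big\|h\zeta\,\mathbf 1\{\zeta>\zeta_0\}\big\|_r^r\le\mathbb E\big[\max(1,h)^4B\big]\le4e^{-2m}R.\tag{10}$$

*Step 3: small values of $\zeta$.* Suppose $\zeta\le\zeta_0$. If $h\ge2$, then $h\zeta\le2\zeta_0|h-1|$. If $h<2$, then $h^{r-1}\zeta^r\le16\min(\zeta,1)^2$. Lemma 5, (6) and (10) now give

$$\|h-1\|_r\le\tfrac12\|h-1\|_r+C\Delta^{1/r}+C(e^{-2m}R)^{1/r}.$$

The norms are finite by Step 1, so $\|h-1\|_r^r\le C(\Delta+e^{-2m}R)$ for $r\in\{2,5\}$. Finally, expanding $h^5$ about 1 gives

$$\mathbb Eh^4=\int h^5d\omega\le1+26\big(\|h-1\|_2^2+\|h-1\|_5^5\big).\qquad∎$$

## B Performance analysis

We return to the notation of Section 2, with $X\sim\mu$. Write $m_j=d-j$.

Given $\mathcal G_j$, the vector $\Pi_jX$ has a density of the form studied in Appendix A, in dimension $m_j$, with $\Pi_ju$ in place of $u$. The remaining rows of $U$ form a Haar basis of the range of $\Pi_j$, conditionally independent of $X$. Let $M_j$, $\Delta_j$ and $h_{j+1}$ be the corresponding quantities for $\theta=\theta_{j+1}$. Then $M_0=\iota$, and

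$$\Delta_j=\log\tau_j-\mathbb E[\log\tau_{j+1}\mid\mathcal G_j]\ge0\qquad(j\le d-2).$$

Put $u_d=\langle\theta_d,u\rangle$. Given $\mathcal G_j$, the vector $\theta_d$ is uniform on the unit sphere of the range of $\Pi_j$. Hence

$$M_j=\mathbb E[u_d^2\mid\mathcal G_j],\qquad\tau_j\le\mathbb E[Y_d^2\mid\mathcal G_j].$$

Integration by parts shows that the conditional Fisher information of the last coordinate is

$$J:=\mathbb E[(u_d-Y_d)^2\mid\mathcal G_{d-1}]=\mathbb E[u_d^2+2-Y_d^2\mid\mathcal G_{d-1}].\tag{11}$$

The Cramér–Rao inequality gives $\tau_{d-1}J\ge1$. Telescoping and using $\log z\le z-1$, we obtain

$$\mathbb E\Big[\sum_{i=j}^{d-2}\Delta_i\Bigm|\mathcal G_j\Big]\le\log\tau_j+\mathbb E[\log J\mid\mathcal G_j]\le M_j.\tag{12}$$

### B.1 Proof of Proposition 2

Fix $L=\max(L_0,4C_1,8)$ and $c_0=(8L)^{-1/2}$. Let $S$ be the first $j$ with $R_j>e^{m_j}$, or $d-1$ if no such $j$ comes earlier. Put $H=\prod_{j<S}h_{j+1}$.

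The ratio $\mu(X)/q_U(X)$ is $H$ times the conditional density of $\Pi_SX$ relative to the Gaussian. By Lemma 6 with $n=2$, the second factor has conditional mean at most $(1+R_S)^{1/2}$ given $\mathcal G_S$. Hence

$$\mathbb E_U\int\frac{\mu^2}{q_U}\le\mathbb E\big[H(1+R_S)^{1/2}\big]\le(\mathbb EH^2)^{1/2}(1+\mathbb ER_S)^{1/2}.\tag{13}$$

We show that both factors are at most $1+C\iota$.

**The cost of the fallback.** Given $X$, the variable $|\Pi_ju|^2$ has the law of $|u|^2\Gamma_j$, where $\Gamma_j$ is the sum of the squares of $m_j$ coordinates of a uniform unit vector. The product of $\Gamma_j$ and an independent $\chi_d^2$ variable is $\chi^2_{m_j}$. By Jensen's inequality,

$$\mathbb Ee^{d\Gamma_j/4}\le\mathbb Ee^{\chi^2_{m_j}/4}=2^{m_j/2}.$$

We have $8L|u|^2/d\le1$, and $e^{\alpha z}-1\le\alpha(e^z-1)$ for $\alpha\in[0,1]$. It follows that

$$\mathbb E[R_j+R_j^2]\le\mathbb E\big[e^{2L|\Pi_ju|^2}-1\big]\le8L\iota\,2^{m_j/2}.\tag{14}$$

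If $S=j<d-1$, then $R_j\le e^{-m_j}R_j^2$. Therefore

$$\mathbb ER_S\le\mathbb ER_{d-1}+\sum_je^{-m_j}\mathbb ER_j^2\le C\iota.$$

**The cost before the fallback.** Put

$$A=C_1\sum_{j<S}\Delta_j,\qquad A'=C_1\sum_{j<S}e^{-2m_j}R_j.$$

Lemma 7 applies on $\{j<S\}$, so successive conditioning gives $\mathbb E[H^4e^{-A-A'}]\le1$. By Cauchy–Schwarz,

$$\mathbb EH^2\le\big(\mathbb Ee^{A+A'}\big)^{1/2}.$$

The stopping rule gives $A'\le C_1$, and (14) gives $\mathbb EA'\le C\iota$.

For $A$ we use Khasminskii's moment argument. The terms $\alpha_j=C_1\Delta_j\mathbf 1\{j<S\}$ are nonnegative and $\mathcal G_j$-measurable. By (12) and Lemma 7,

$$\mathbb E\Big[\sum_{i\ge j}\alpha_i\Bigm|\mathcal G_j\Big]\le C_1M_j\mathbf 1\{j<S\}\le\frac{2C_1}L\le\frac12,\qquad\mathbb EA\le C_1\iota.$$

Now $A^n\le n!\sum_{j_1\le\dots\le j_n}\alpha_{j_1}\cdots\alpha_{j_n}$. Sum over the last index conditionally on $\mathcal G_{j_{n-1}}$, and repeat. This gives $\mathbb EA^n\le n!\,2^{1-n}\mathbb EA$, so $\mathbb Ee^A-1\le2C_1\iota$. Finally,

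$$\mathbb Ee^{A+A'}-1\le e^{C_1}\,\mathbb E\big[e^A-1+A'\big]\le C\iota .$$

Substituting in (13) completes the proof. ∎

### B.2 Proof of Proposition 1(b)

**Lemma 8.** *In the setting of Appendix A, with $m\ge2$ and any Lipschitz constant, $\mathbb E\log h\le\Delta$.*

*Proof.* Let $F(\theta,y)$ be the distribution function of $\tilde Y$ given $\theta$. The density of $\tilde X$ is continuous and positive, with Gaussian decay. So $F$ is continuously differentiable, $\partial_yF=h\varphi$ is bounded, and $\nabla_\theta F=-h\varphi\,b$. The last formula is the usual sensitivity formula for quantiles [21].

Define $\psi_n$ on $[0,1]$ by $\psi_n(1/2)=0$ and $\psi_n'=\min\{n,(\Phi^{-1})'\}$. For fixed $x$, the spherical gradient of $\theta\mapsto\psi_n(F(\theta,\langle\theta,x\rangle))$ is $\psi_n'(F)\,h\varphi\,(x_\perp-b)$. Pair it with $x_\perp=\nabla_\theta\langle\theta,x\rangle$, integrate by parts on the sphere, and average over $x=\tilde X$. After division by $m-1$, the result is

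$$\mathbb E\big[\psi_n'(F)\,h\,\varphi(\tilde Y)\,t\big]=\mathbb E\big[\psi_n(F)\tilde Y\big].$$

The variable $Z=\Phi^{-1}(F)$ is standard normal, $|\psi_n(F)|\le|Z|$, and $\mathbb E\tilde Y^2=1$. So the right side is at most 1. Monotone convergence gives $\mathbb E[h\,t\,\varphi(\tilde Y)/\varphi(Z)]\le1$. Apply Jensen's inequality to the logarithm, and use $\mathbb E\log\varphi(\tilde Y)=\mathbb E\log\varphi(Z)$. ∎

Let $\tilde q_U$ be the flow that uses $\mathcal N(\langle\theta_{j+1},\bar x_j\rangle,\tau_j)$ at all $d$ steps, with no fallback. Lemma 8 bounds the relative entropy of the first $d-1$ steps.

For the last step we use Stam's inequality [22]: a density on $\mathbb R$ with Fisher information $J$ has entropy at least $\frac12\log(2\pi e/J)$. That step therefore costs at most $\frac12\log(\tau_{d-1}J)\le\log(\tau_{d-1}J)$. With $T=\mathbb EY_d^2$, the chain rule and (11) give

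$$\mathbb E_UD_{\rm KL}(\mu\|\tilde q_U)\le\log\tau_0+\mathbb E\log J\le\log\big(T(2+\iota-T)\big)\le2\log(1+\iota/2).$$

Take $K=1$, $\beta_1=\lambda+\sqrt d$ and $\mu=\mu_{\beta_1}$. By (4), we have $\iota\le\kappa+\kappa^2$ and $1/s-1\le\kappa$. Choose a $U$ that does at least as well as the average, and let $W_1$ be its flow. Jensen's inequality gives

$$G_1^{-2}\le e^{D_{\rm KL}(\mu\|\tilde q_U)}\le(1+\iota/2)^2.$$

Also $G_2^2=s$. In (3), the term $k=0$ equals $G_1^{-2}-1$. The term $k=1$ is at most

$$2\|e_2/G_2-e_1\|^2+2\|e_0/G_1-e_1\|^2=2(1/s-1)+2(G_1^{-2}-1).$$

Hence $\mathcal V_{\rm NB}=2V\le C(\kappa+\kappa^4)$. ∎

## C Details of the examples

Let $\chi$ be the density of $|X|$ under $P_0$. Let $\Psi(r)=\mathbb P_0(|X|\ge r)$, and let $\mathfrak h=\chi/\Psi$ be the hazard rate. Since $\chi$ is log-concave, so is $\Psi$. Thus $\mathfrak h$ is increasing, and

$$\Psi(r-t)\le e^{\mathfrak h(r)t}\,\Psi(r)\qquad(t\ge0).\tag{15}$$

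### C.1 Proof of Proposition 3

**The threshold.** The mode of $\chi$ is $r_*=\sqrt{d-1}$, and $1\le-(\log\chi)''\le2$ on $[r_*,\infty)$. For $v>0$ this gives

$$\int_0^\infty e^{-2vz-z^2}dz\le\frac1{\mathfrak h(r_*+v)}\le\int_0^\infty e^{-vz}dz,$$

so $v\le\mathfrak h(r_*+v)\le4v+2$.

Choose $r=r_*+v$ with $\mathfrak h(r)=\lambda$, and set $\gamma=-r$. Then $\lambda/8\le v\le\lambda$ and $d-1\le r^2\le4d$. The problem is $\lambda$-regular by (15). Moreover,

$$\log\frac{\Psi(r_*)}{p_\gamma}=\int_{r_*}^r\mathfrak h\in[v^2/2,\ \lambda^2].$$

By the central limit theorem, $\Psi(r_*)\ge c$ uniformly in $d$. Thus $\log(1/p_\gamma)\asymp\lambda^2$.

**Distance from every one-layer flow.** We claim that every one-layer flow satisfies

$$\big\|\sqrt{\mu_\infty}-\sqrt{q_W}\big\|_{L^2}^2\ge c\kappa.\tag{16}$$

By rotation invariance we may take $U=I$. Put $z=r^2-|x_{<d}|^2$. If $z\in[1,2]$, then under $\mu_\infty$ the law of $x_d$ given $x_{<d}$ is that of a standard normal $Z$ conditioned on $Z^2\ge z$.

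The Bhattacharyya coefficient between this law and $\mathcal N(a,\sigma^2)$ is continuous in $(a,\sigma,z)$ and is always below 1. It tends to zero, uniformly in $z\in[1,2]$, as $(a,\log\sigma)\to\infty$. So it is at most a universal $g_0<1$.

For unit vectors $e,e'$ and scalars $\alpha,\alpha'$, we have $\|\alpha e-\alpha'e'\|^2\ge\alpha^2(1-\langle e,e'\rangle^2)$. Apply this on each line parallel to the last axis. The left side of (16) is then at least $(1-g_0^2)\,\mu_\infty(z\in[1,2])$.

It remains to bound that probability. Let $k_n$ be the $\chi_n^2$ density. For $z\in[1,2]$,

$$\frac{k_{d-1}(r^2-z)}{k_d(r^2)}=\frac{\sqrt2\,\Gamma(d/2)}{r\,\Gamma((d-1)/2)}\Big(1-\frac z{r^2}\Big)^{(d-3)/2}e^{z/2}\ge\frac{\sqrt{d-2}}r.$$

Here we used log-convexity of the Gamma function, and $\log(1-z/r^2)\ge-z/(r^2-z)\ge-z/(d-3)$. Since $\lambda=2rk_d(r^2)/p_\gamma$,

$$\mu_\infty(z\in[1,2])=\frac1{p_\gamma}\int_1^2k_{d-1}(r^2-z)\,\mathbb P(Z^2\ge z)\,dz\ge\mathbb P(Z^2\ge2)\,\frac{\lambda\sqrt{d-2}}{2r^2}\ge c\kappa .$$

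This proves (16).

**The two estimators.** Part (a) follows because $\mathcal V_{\rm IS}=\int(\mu_\infty-q_W)^2/q_W$ is at least the left side of (16).

For part (b), projection onto the unit ball of $L^2$ is a contraction, and $G_k\le1$. So term $k$ of (3) is at least $\|e_{k+1}-e_{k-1}\|^2$. The differences with $k=K,K-2,\dots$ telescope to $e_{K+1}-e_0$, because $e_{-1}=e_0$. By Cauchy–Schwarz and a change of variables,

$$(K+1)V\ge\|e_{K+1}-e_0\|^2=\big\|\sqrt{\mu_\infty}-\sqrt{q_{W_K}}\big\|^2\ge c\kappa.\qquad∎$$

### C.2 Proof of Proposition 4

**Regularity.** Put $r=\sqrt d/\kappa$ and $\lambda=\kappa\sqrt d$. The failure set is the disjoint union of $\{|x|\le r\}$ and $\{|x|\ge\lambda\}$. For the inner part, dilation gives

$$\mathbb P_0(|X|\le r+t)\le(1+t/r)^d\,\mathbb P_0(|X|\le r)\le e^{\lambda t}\,\mathbb P_0(|X|\le r).$$

For the outer part, $\int_\lambda^\infty v^{d-1}e^{-v^2/2}dv\ge\lambda^{d-2}e^{-\lambda^2/2}$. So $\mathfrak h(\lambda)\le\lambda$, and (15) applies. Adding the two bounds proves (2).

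**The inner ball carries half the mass.** The density of $\log(|X|/\sqrt d)$ at $v$ is proportional to $\exp\{d(v-e^{2v}/2)\}$. For $v\ge0$ it is no larger at $v$ than at $-v$, since $2v\le\sinh2v$. Hence $\mu_\infty(|x|\le r)\ge1/2$.

**The outer part forces wide conditionals.** Take $U=I$ without loss of generality, and suppose $\mathcal V_{\rm IS}<\infty$. By Cauchy–Schwarz, the integral $\int\mu_\infty^2/q_W$ stays finite when both densities are replaced by their marginals on the first $j$ coordinates. On $\{|x_j|\ge\lambda\}$, the marginal of $\mu_\infty$ equals $\varphi/p_\gamma$. So for almost every $x_{<j}$,

$$\int_{|v|\ge\lambda}\exp\Big(-v^2+\frac{(v-a_j)^2}{2\sigma_j^2}\Big)dv<\infty .$$

This forces $\sigma_j^2\ge1/2$. Since $j$ was arbitrary, $q_W\le\pi^{-d/2}$ almost everywhere. Therefore

$$q_W(|x|\le r)\le\frac{r^d}{\Gamma(d/2+1)}\le\Big(\frac{2e}{\kappa^2}\Big)^{d/2}.$$

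A final application of Cauchy–Schwarz gives

$$1+\mathcal V_{\rm IS}\ge\frac{\mu_\infty(|x|\le r)^2}{q_W(|x|\le r)}\ge\frac14\Big(\frac{\kappa^2}{2e}\Big)^{d/2}.\qquad∎$$
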